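\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\h}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CEp}{\widetilde{\mathrm{CE}}_p(\h)}
\newcommand{\CES}{\mathrm{CE}_S(\h)}

\title{PACMAN bounds from a tangent line:\\ a short proof of the R\'enyi generalization bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers are commonly trained with the negative log-loss and then judged by their accuracy. The PACMAN analysis of Vera, Rey Vega and Piantanida gives point-wise PAC guarantees for this situation, and its main theorem bounds the generalization gap by two R\'enyi divergences. The original proof establishes a conditional Chernoff bound for each divergence and joins the two with a union bound. In this note we prove the theorem by integrating the inequality $\log x\le x-1$ once, over the event on which the bound fails. No intermediate tail estimate is needed. The argument covers the whole range of parameters and lowers the confidence term from $\log(2/\delta)$ to $\log(1/\delta)$, which cannot be improved in general. The same inequality gives the PACMAN bounds with an arbitrary prior and with mutual information, without the external results on which their original proofs rely.

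\medskip\noindent
\emph{Keywords:} Point-wise PAC bounds, R\'enyi divergence, Mutual information, Log-loss.
\end{abstract}

\section{Introduction}

A generalization bound tells us how far the performance of a model on its training set can be trusted. When the learning algorithm is randomized, one would like the guarantee to cover the particular model that was drawn. Bounds of this kind are called point-wise, single-draw or disintegrated. They have been obtained in terms of mutual information \cite{bassily}, information density \cite{catoni,hellstrom} and R\'enyi-type measures \cite{esposito,viallard}.

These results are usually applied with the same loss at training and at testing. Vera, Rey Vega and Piantanida \cite{pacman} compared instead the empirical cross-entropy of a soft classifier with its expected accuracy, an approach they named PACMAN. They observed that the resulting gap is a normalized log-likelihood ratio, which Bayes' rule splits into two terms. Their main theorem, which we take to be the R\'enyi bound of \cite[Sec.~4.1]{pacman}, controls each term by a divergence.

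The only proof of that theorem known to us is the original one. It is already elementary, but it solves two tail problems, under two different conditional laws, and then has to combine the answers. We keep the splitting of \cite{pacman} and remove the rest. Once the divergences are subtracted, the gap is a weighted sum of logarithms of variables with mean at most one. Replacing the logarithm by its tangent line makes this expression linear, so the dependence between the two terms no longer matters.

\subsection{Our Contributions}
\begin{itemize}
\item We prove the R\'enyi bound of \cite{pacman} from one pointwise inequality and one integration, with $\log(1/\delta)$ in place of $\log(2/\delta)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:hel}). An example shows that this confidence term is the best possible (Lemma~\ref{lem:sharp}).
\item The same computation gives the bound with an arbitrary prior (Corollary~\ref{cor:prior}), which \cite{pacman} deduces from the general theorem of Viallard et al.\ \cite{viallard}.
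\item The tangent line also gives the mutual information bound (Theorem~\ref{thm:mi}), for which \cite{pacman} combines a lemma of Bassily et al.\ \cite{bassily} with a Chernoff bound.
\end{itemize}

Section~\ref{sec:setting} fixes the setting and reviews the known arguments. Section~\ref{sec:analysis} rederives the splitting of the gap. The bounds are proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes. The example is worked out in the appendix.

\subsection{Notation and conventions}

Logarithms are natural. As in \cite{pacman}, all laws are given by densities with respect to fixed dominating measures, which we omit from integrals. For densities $f,g$ and an order $\alpha\in(0,1)\cup(1,+\infty)$, the R\'enyi divergence is\footnote{This is the formula used in \cite{pacman}. For $\alpha>1$ it is customary to put $D_\alpha(f\|g)=+\infty$ when $f$ is not absolutely continuous with respect to $g$. That choice can only enlarge the bound in Theorem~\ref{thm:main}, which therefore holds under both conventions.}
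\begin{equation}\label{eq:renyi}
D_\alpha(f\|g)=\frac{1}{\alpha-1}\log\int_{\{g>0\}}\Big(\frac fg\Big)^{\alpha}g .
\end{equation}
We also use $\mathrm{Hel}^2(f,g)=2\big(1-\int\sqrt{fg}\big)$, $\chi^2(f\|g)=\int f^2/g-1$, and the mutual information $I(x;y)=\E\big[\log\frac{p(y|x)}{p(y)}\big]$.

\section{Setting and Basics}\label{sec:setting}

\subsection{General Framework}

The training set $S=\{(x_i,y_i)\}_{i=1}^n$ consists of independent draws from a density $p(x,y)$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. Its density is $p(S)$. A soft classifier $\h$ maps each input $x$ to a probability vector $\h(x)\in(0,1)^{|\mathcal Y|}$. Its error probability is $R_p(\h)=1-\E_{(x,y)\sim p(x,y)}[(\h(x))_y]$, and the two quantities to be compared are
\begin{equation}\label{eq:ce}
\CEp=-\log\big(1-R_p(\h)\big),\qquad
\CES=-\frac1n\sum_{i=1}^n\log(\h(x_i))_{y_i}.
\end{equation}
Conditioning each example on being labelled correctly by a draw from $\h(x_i)$ gives the density
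\begin{equation}\label{eq:q}
q(S|\h)=p(S)\prod_{i=1}^n\frac{(\h(x_i))_{y_i}}{1-R_p(\h)} ,
\end{equation}
which integrates to one by independence and the definition of $R_p(\h)$.

A learning algorithm is a conditional density $p(\h|S)$. The marginal $p(\h)$ and the reverse conditional $p(S|\h)$ are defined by $p(S)p(\h|S)=p(\h)p(S|\h)$. From now on, $\Prob$ and $\E$ refer to this joint law of $(S,\h)$.

\subsection{Some known point-wise bounds and their proofs}\label{sec:known}

We record three earlier results for comparison. None of them is used in our proofs.

\begin{theorem}[{\cite[Sec.~4.1]{pacman}}]\label{thm:old}
Let $\alpha\in(0,1)\cup(1,+\infty)$, $\beta>1$ and $\delta\in(0,1]$. With probability at least $1-\delta$,
\begin{align}
\CEp\le\CES&+\frac{\alpha-1}{\alpha n}D_\alpha\big(q(S|\h)\|p(S|\h)\big)
+\frac1nD_\beta\big(p(\h|S)\|p(\h)\big)\nonumber\\
&+\frac1n\Big(\frac1\alpha+\frac1{\beta-1}\Big)\log\frac2\delta .
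\end{align}
\end{theorem}

Both divergences are random: the first depends on $\h$ and the second on $S$. The proof in \cite[App.~A.4]{pacman} inverts Chernoff's inequality at level $\delta/2$, applies it once given $\h$ and once given $S$, averages each conditional statement, and finishes with a union bound.

\begin{theorem}[{\cite[Sec.~4.2]{pacman}}]\label{thm:oldmi}
Let $\delta\in(0,1]$. With probability at least $1-\delta$,
\begin{equation}
\CEp\le\CES+\frac{I(S;\h)+1}{n\delta}.
\end{equation}
\end{theorem}

Here the gap is first bounded for a fixed classifier, again by Chernoff's inequality. The estimate is then transferred to the joint law by \cite[Lemma~9]{bassily}. Liu, Fan and G\"und\"uz \cite{liu} have recently given a unified derivation of such transfer inequalities from data processing.

\begin{theorem}[{\cite[Props.~4 and 7]{esi}}]\label{thm:esi}
Let $X_1,X_2$ be arbitrarily dependent random variables with $\E[e^{\eta_iX_i}]\le1$ for some $\eta_1,\eta_2>0$, and let $\delta\in(0,1]$. Then $X_1+X_2\le(\eta_1^{-1}+\eta_2^{-1})\log(1/\delta)$ with probability at least $1-\delta$.
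\end{theorem}

This result of Gr\"unwald, P\'erez-Ortiz and Mhammedi is the closest in spirit to our argument. Its proof uses H\"older's inequality, with exponents tuned to $\eta_1$ and $\eta_2$, followed by Markov's inequality. The observation that merging exponential moments saves the factor $2$ of the union bound is made in \cite[Remark~10]{esi}, and Theorem~\ref{thm:esi} would also lead to the constant obtained below. Our proof needs neither H\"older's inequality nor an exponential moment of the sum.

\section{PACMAN Analysis}\label{sec:analysis}

The one idea that we take from \cite{pacman} is the following identity. Put
\begin{equation}
G=n\big(\CEp-\CES\big),\qquad U=\frac{q(S|\h)}{p(S|\h)},\qquad V=\frac{p(\h|S)}{p(\h)} .
\end{equation}
All the densities involved are almost surely positive and finite at the random point $(S,\h)$. By \eqref{eq:ce} and \eqref{eq:q} we have $e^G=q(S|\h)/p(S)$, and by Bayes' rule $V=p(S|\h)/p(S)$. Hence
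\begin{equation}\label{eq:split}
G=\log U+\log V .
\end{equation}

\section{PACMAN Bounds: Main Results}\label{sec:main}

\subsection{The bound with two R\'enyi divergences}

The next statement contains Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)\cup(1,+\infty)$ and $\beta>1$, and write
\begin{equation}\label{eq:abc}
a=\frac{\alpha-1}{\alpha}D_\alpha\big(q(S|\h)\|p(S|\h)\big),\qquad
b=D_\beta\big(p(\h|S)\|p(\h)\big),\qquad
c=\frac1\alpha+\frac1{\beta-1}.
\end{equation}
Then, for every $\delta\in(0,1]$,
\begin{equation}\label{eq:main}
\Prob\left(\CEp\le\CES+\frac{a+b+c\log(1/\delta)}{n}\right)\ge1-\delta .
\end{equation}
\end{theorem}

\begin{proof}
Definition \eqref{eq:renyi} says that $e^{\alpha a}=\E[U^\alpha|\h]$ and $e^{(\beta-1)b}=\E[V^{\beta-1}|S]$. So $a,b>-\infty$, and the nonnegative variables
\[
A=(Ue^{-a})^{\alpha},\qquad B=(Ve^{-b})^{\beta-1}
\]
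have mean at most one (with $e^{-\infty}=0$). Let $F$ be the event on which the inequality inside \eqref{eq:main} fails. On $F$ both $a$ and $b$ are finite, and \eqref{eq:split} together with $\log x\le x-1$ gives
\begin{equation}\label{eq:key}
0<G-a-b-c\log\frac1\delta
=\frac{\log(\delta A)}{\alpha}+\frac{\log(\delta B)}{\beta-1}
\le\delta\Big(\frac A\alpha+\frac B{\beta-1}\Big)-c .
\end{equation}
Integrating over $F$ yields $0\le\delta c-c\,\Prob(F)$, that is, $\Prob(F)\le\delta$.
\end{proof}

\begin{remark}
The devices in this proof are classical. The tangent line is the one in P\'olya's proof of the inequality between arithmetic and geometric means \cite[Ch.~2]{steele}, and integrating over the failure event is how Markov's inequality is proved. In the language of Vovk and Wang \cite{vovk}, $A$ and $B$ are e-variables, and \eqref{eq:key} merges them by averaging. Reading a point-wise bound off a single variable of mean at most one is also the method of \cite{catoni,hellstrom}.
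\end{remark}

The special case singled out in \cite{pacman} improves accordingly.

\begin{corollary}\label{cor:hel}
Let $H(\h)=\mathrm{Hel}^2(q(S|\h),p(S|\h))$ and $\mathrm{CS}(S)=\chi^2(p(\h|S)\|p(\h))$. For every $\delta\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}
\CEp\le\CES+\frac2n\log\Big(1-\frac{H(\h)}2\Big)+\frac1n\log\big(1+\mathrm{CS}(S)\big)+\frac3n\log\frac1\delta .
\end{equation}
\end{corollary}

\begin{proof}
For $\alpha=\frac12$ and $\beta=2$ we have $a=2\log(1-H(\h)/2)$, $b=\log(1+\mathrm{CS}(S))$ and $c=3$.
\end{proof}

In \cite[Sec.~4.1]{pacman} there is also a bound in which any prior may replace $p(\h)$. It is derived from \cite[Theorem~2]{viallard} and has the confidence term $\big(1+\frac\beta{\beta-1}\big)\log\frac2\delta$. Inequality \eqref{eq:key} gives it directly, with a smaller term.

\begin{corollary}\label{cor:prior}
Let $\beta>1$, $\delta\in(0,1]$, and let $\tilde p(\h)$ be a density that does not depend on $S$. With probability at least $1-\delta$,
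\begin{equation}
\CEp\le\CES+\frac1n\Big[D_\beta\big(p(\h|S)\|\tilde p(\h)\big)+\frac\beta{\beta-1}\log\frac1\delta\Big],
\end{equation}
where the divergence is $+\infty$ if the posterior is not absolutely continuous with respect to $\tilde p$.
\end{corollary}

\begin{proof}
Call this divergence $b$, and put
\[
A=e^G\,\frac{\tilde p(\h)}{p(\h|S)},\qquad B=\Big(e^{-b}\,\frac{p(\h|S)}{\tilde p(\h)}\Big)^{\beta-1},
\]
with $B=0$ when $b=+\infty$. Then $\E[A]\le\iint q(S|\h)\tilde p(\h)=1$, and $\E[B]\le1$ by \eqref{eq:renyi}. Almost surely on the failure event, \eqref{eq:key} holds with $\alpha=1$, $a=0$ and $c=\beta/(\beta-1)$. Integrate it as before.
\end{proof}

Although the tangent line may look crude, no smaller confidence term is valid for all learning problems.

\begin{lemma}\label{lem:sharp}
Fix $\alpha,\beta$ as in Theorem~\ref{thm:main}, $\delta\in(0,1)$, and a number $\kappa<c\log(1/\delta)$. There is a learning problem with $n=1$ and finitely many hypotheses for which $\Prob(G>a+b+\kappa)>\delta$.
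\end{lemma}

The construction is given in Appendix~\ref{app:sharp}.

\subsection{The bound with mutual information}

One integration of the tangent line is also enough for Theorem~\ref{thm:oldmi}.

\begin{theorem}\label{thm:mi}
For every $\delta\in(0,1]$,
\begin{equation}
\Prob\left(\CEp\le\CES+\frac{I(S;\h)+\log2}{n\delta}\right)\ge1-\delta .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $I(S;\h)=\E[\log V]$ is finite. Note that $\E[U]\le\iint q(S|\h)p(\h)=1$ and $\E[1/V]\le\iint p(S)p(\h)=1$. For $t>0$, \eqref{eq:split} and $\log x\le x-1$ give
\begin{equation}
t\,\mathbf 1\{G>t\}\le\log(1+UV)=\log(2V)+\log\frac{U+1/V}{2}\le\log(2V)+\frac{U+1/V}{2}-1 .
\end{equation}
Taking expectations, $t\,\Prob(G>t)\le I(S;\h)+\log2$. Choose $t=(I(S;\h)+\log2)/\delta$.
\end{proof}

The gain here lies in the proof, since the constant $\log 2$ can also be reached by inserting a Chernoff bound into the Kullback--Leibler inequality of \cite[Theorem~2]{liu}. The bound in expectation of \cite[Sec.~4.2]{pacman}, namely $\E[G]\le I(S;\h)$, follows in the same way from $G\le U-1+\log V$.

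\begin{remark}
The remaining theorem among the main results of \cite{pacman}, in its Section~4.3, is Chernoff's inequality applied to the variable $G/n$. Its proof has a single step, and we claim no simplification of it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The two R\'enyi divergences in the PACMAN bound are exactly the normalizing constants that give $U^\alpha$ and $V^{\beta-1}$ conditional mean one. With this in view, the theorem is inequality \eqref{eq:key} integrated over the failure event. The two conditional tail bounds, the division of $\delta$ and the union bound all disappear, and the confidence term that remains is optimal as a general statement. The bounds with an arbitrary prior and with mutual information come from the same tangent line, so none of the three depends on an outside result.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

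Choose $\gamma\in(\delta,1)$ with $c\log(1/\gamma)>\kappa$. Let $\mathcal X$ be a single point and let the label be uniform on $\{1,\dots,K\}$, where $K\ge3$. With $n=1$, the training set is one label $y$. The hypotheses $\h_1,\dots,\h_K$ and the algorithm are
\[
(\h_j)_y=\begin{cases}\frac{K-1}K,&y=j,\\[3pt] \frac1{K(K-1)},&y\ne j,\end{cases}
\qquad\qquad
p(\h_j|y)=\begin{cases}\gamma,&j=y,\\[3pt] \frac{1-\gamma}{K-1},&j\ne y.\end{cases}
\]
Every hypothesis has accuracy $1/K$, so $q(y|\h_j)=(\h_j)_y$. By symmetry, $p(\h_j)=1/K$ and $p(y|\h_j)=p(\h_j|y)$. In particular, the event $M=\{j=y\}$ has probability $\gamma$ both given $\h$ and given $S$. The two ratios are
\[
(U,V)=\Big(\frac{K-1}{K\gamma},\,K\gamma\Big)\ \text{ on }M,\qquad
(U,V)=\Big(\frac1{K(1-\gamma)},\,\frac{K(1-\gamma)}{K-1}\Big)\ \text{ off }M .
\]
Thus leaving $M$ multiplies $U$ by $r=\frac{\gamma}{(K-1)(1-\gamma)}$ and $V$ by $s=\frac{1-\gamma}{(K-1)\gamma}$. On $M$ we therefore have
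\[
A=\frac{U^\alpha}{\E[U^\alpha|\h]}=\frac1{\gamma+(1-\gamma)r^\alpha},\qquad
B=\frac{V^{\beta-1}}{\E[V^{\beta-1}|S]}=\frac1{\gamma+(1-\gamma)s^{\beta-1}} .
\]
Both values tend to $1/\gamma$ as $K\to\infty$. Hence $G-a-b=\frac1\alpha\log A+\frac1{\beta-1}\log B$ is constant on $M$, and this constant tends to $c\log(1/\gamma)>\kappa$. For large $K$ it follows that $\Prob(G>a+b+\kappa)\ge\Prob(M)=\gamma>\delta$. \qed

\end{document}
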